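# Anti-differentiating the PageRank push for every ρ: A sharp penalty window and a dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleich and Mahoney showed that the "push" procedure for personalized PageRank solves an $\ell_1$-regularized $\ell_2$ problem when its parameter $\rho$ equals 1. They asked what it solves for the values $\rho<1$ used in practice. We first extend their theorem to every $\rho\in[0,1]$ and every push order. Up to probability mass $O(\sqrt{1-\beta})$, where $1-\beta$ is the teleportation probability, the output lies between the regularized solutions with their penalty $\kappa$ and with penalty $(\rho+\beta(1-\rho)/2)\kappa$. This window is asymptotically sharp, and about half as wide as the known one. We then show that no simple exact description exists. For each $\rho<1$, no objective built from bounded neighborhoods selects an output, and recognizing outputs is NP-hard. In a family of push rules containing the standard variants, the only terminating rules with a local anti-derivative are those with a fixed step, and we give their objective.

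## 1. Introduction

When an algorithm stops early or truncates its iterates, one would like to know whether it still solves some optimization problem exactly. Gleich & Mahoney (2014) call such a problem an *algorithmic anti-derivative*. Their main example is the push procedure of Andersen, Chung & Lang (2006), in a form that lowers a residual exceeding $\tau d_j$ to $\rho\tau d_j$. For $\rho=1$, their Theorem 3 identifies the output with an $\ell_1$-regularized PageRank vector.

That case is degenerate: once two adjacent vertices have been pushed, the procedure never stops, and the theorem describes a limit. The running-time guarantee requires $\rho<1$. Gleich and Mahoney expected an exact characterization there too, and left it open.

We answer their question in four parts. We show (in Section 3.1) that, for every $\rho$, the output exactly solves a weighted $\ell_1$-regularized problem whose weights are constrained by an ordering of the vertices. This constraint forces much more regularization than $\rho$ suggests, even at $\rho=0$. We give (in Section 3.2) an exact, order-independent anti-derivative for a fixed-step push with the usual work bound. We prove (in Section 3.3) that the standard rules with $\rho<1$ have no local anti-derivative, convex or not, under any push order. Finally, we prove (in Section 3.4) that, unless P = NP, the outputs of the Gleich–Mahoney rule are not the minimizers of any efficiently computable objective.

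Three lines of earlier work are relevant. First, Fountoulakis et al. (2019) showed that the $\ell_1$ optimality conditions imply the stopping criterion of push, and noted that the output depends on the push order. The closest result to ours is that of Ha et al. (2021, Theorem 5). For the lazy push, they place the support of the output between the regularized supports for penalties $\kappa$ and $\rho\kappa$. We recover this, and for the entries we raise $\rho$ to about $(1+\rho)/2$. Second, Cui et al. (2026), Zhou (2026), and Li et al. (2026) give faster local algorithms for approximate and regularized PageRank. Those results concern running time rather than the output of push.

Third, we borrow several ideas. The push with $\rho=0$ is a dissipative form of the sandpile of Zhang (1989). Ordering vertices by their last toppling is the idea behind the burning test of Dhar (1990), and our tail bound uses Herbst's argument (Ledoux, 2001). Section 3.2 is an application of the least action principle (Fey et al., 2010; Bond & Levine, 2016). Section 3.3 uses sandpile wires (Moore & Nilsson, 1999) and the neighborhood-counting notion of locality from finite model theory (Fagin et al., 1995). Tóthmérész (2021) proved a different hardness result, for chip-firing reachability on directed graphs.

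## 2. Notation and background

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, positive edge weights, and no loops. Write $\mathbf A$ for its adjacency matrix, $\mathbf d$ for its weighted degrees, $\mathbf D=\operatorname{diag}(\mathbf d)$, and $\mathbf L=\mathbf D-\mathbf A$. The all-ones vector is $\mathbf e$, and $\operatorname{vol}(U)=\sum_{i\in U}d_i$.

Fix $0<\beta<1$. An *instance* consists of $G$, a tolerance $\tau>0$, and a probability vector $\mathbf v$. Our positive results allow any $\mathbf v$. Our counterexamples use the choice $\mathbf v=\mathbf d_S/\operatorname{vol}(S)$ of Gleich and Mahoney, where $\mathbf d_S$ is $\mathbf d$ restricted to a seed set $S$.

The residual of $\mathbf x$ is $\mathbf r=(1-\beta)\mathbf v-(\mathbf I-\beta\mathbf A\mathbf D^{-1})\mathbf x$. We rescale by setting $\mathbf y=\mathbf D^{-1}\mathbf x/\tau$ and $\mathbf u=\mathbf D^{-1}\mathbf r/\tau$, so that

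$$\mathbf u(\mathbf y)=\mathbf b-\mathbf D^{-1}\mathbf Q\mathbf y,\qquad \mathbf b=\tfrac{1-\beta}{\tau}\mathbf D^{-1}\mathbf v,\qquad \mathbf Q=\mathbf D-\beta\mathbf A=(1-\beta)\mathbf D+\beta\mathbf L .$$

We call $u_j$ the *level* of $j$, and call $j$ *active* if $u_j>1$. For a seed set, $\mathbf b$ equals $K=(1-\beta)/(\tau\operatorname{vol}(S))$ on $S$ and zero elsewhere. We can prescribe $K$ by choosing $\tau$.

Let $\rho,\theta\in[0,1]$ and $\delta=1-\rho$, with $\delta$ and $\theta$ not both zero. The procedure starts at $\mathbf y=0$ and repeatedly *pushes* an active vertex $j$:

$$y_j\leftarrow y_j+\delta+\theta(u_j-1). \tag{1}$$

The level of $j$ becomes $\rho+(1-\theta)(u_j-1)\ge\rho$. A push of size $a$ raises the level of each neighbor $i$ by $\beta A_{ij}a/d_i$. The family includes:

1. the rule of Gleich and Mahoney, $\theta=1$;
2. the lazy rule of Andersen, Chung, and Lang, $\theta=\delta=1/(1+\beta)$, up to ties at level 1; and
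3. the *fixed-step* rule, $\theta=0$.

A *run* is a finite or infinite sequence of pushes in which every active vertex is eventually pushed. Its final or limiting vector, in either scaling, is an *output*.

For $\boldsymbol\lambda\ge0$, let $\mathbf y^*(\boldsymbol\lambda)$ solve

$$\underset{\mathbf w\ge0}{\text{minimize}}\quad F_{\boldsymbol\lambda}(\mathbf w)=\tfrac12\mathbf w^T\mathbf Q\mathbf w-\mathbf b^T\mathbf D\mathbf w+\sum_i\lambda_id_iw_i. \tag{2}$$

Since $\mathbf Q$ is positive definite, this is the unique $\mathbf w\ge0$ such that

$$\mathbf u(\mathbf w)\le\boldsymbol\lambda,\quad\text{with equality on }\operatorname{supp}\mathbf w. \tag{3}$$

For a scalar $t$, put $\mathbf x^*(t)=\tau\mathbf D\,\mathbf y^*(t\mathbf e)$. For a seed set, substitute $\mathbf z_G=\tau\operatorname{vol}(S)\mathbf w$. Up to constants, Prob. (2) with $\boldsymbol\lambda=t\mathbf e$ becomes the regularized cut problem of Gleich and Mahoney with penalty $t\kappa$, where $\kappa=\tau\operatorname{vol}(S)/\beta$. Their theorem thus says that $\mathbf x=\mathbf x^*(1)$ when $\rho=\theta=1$.

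The following facts are standard.

**Lemma 1** *Every run has an output. It satisfies $0\le\mathbf u\le\mathbf e$, $\ \mathbf d^T\mathbf u\le(1-\beta)/\tau$, and $u_i\ge\rho$ on $\operatorname{supp}\mathbf y$. If $\delta>0$, the degrees of the pushed vertices, counted with repetition, sum to at most $1/(\delta\tau)$. Also, $\boldsymbol\lambda\ge\boldsymbol\lambda'$ implies $\mathbf y^*(\boldsymbol\lambda)\le\mathbf y^*(\boldsymbol\lambda')$.*

**Proof** Levels stay non-negative, and stay at least $\rho$ after a push. The identity $\mathbf d^T\mathbf u=(1-\beta)(1/\tau-\mathbf d^T\mathbf y)$ bounds $\mathbf d^T\mathbf u$ and gives $\mathbf d^T\mathbf y\le1/\tau$. So the increasing iterates converge, and the work bound follows because each push has size at least $\delta$. A vertex with limiting level above 1 would be pushed infinitely often by amounts bounded away from zero, which is impossible.

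For the last claim, suppose $\mathbf g=\mathbf y^*(\boldsymbol\lambda)-\mathbf y^*(\boldsymbol\lambda')$ has a positive maximum at $i$. Then (3) gives $(\mathbf Q\mathbf g)_i\le d_i(\lambda'_i-\lambda_i)\le0$, whereas $(\mathbf Q\mathbf g)_i\ge(1-\beta)d_ig_i>0$. ∎

## 3. Main theoretical results

Sections 3.1 and 3.2 describe what push computes. Sections 3.3 and 3.4 show the limits of any exact description.

### 3.1. Relating push to a window of 1-norm penalties

A push leaves its vertex at level $\rho$ or more, and later pushes by its neighbors raise that level. On each edge, one endpoint finishes last. We should therefore expect an average level of at least

$$\bar\rho=\rho+\frac{\beta(1-\rho)}2 .$$

The next theorem turns this average into a comparison of solutions. At $\rho=1$ it reduces to $\mathbf x=\mathbf x^*(1)$.

**Theorem 1** *Let $\mathbf x=\tau\mathbf D\mathbf y$ be any output of rule (1).*

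*(a) There are an ordering $\prec$ of $V$ and weights $\boldsymbol\lambda$ such that $\mathbf y=\mathbf y^*(\boldsymbol\lambda)$ and*

$$\rho+\frac{\beta\delta}{d_i}\sum_{j\succ i}A_{ij}\ \le\ \lambda_i\ \le\ 1\qquad\text{for all }i. \tag{4}$$

*(b) We have $\mathbf x^*(1)\le\mathbf x\le\mathbf x^*(\rho)$, and*

$$\big\|(\mathbf x-\mathbf x^*(\bar\rho))_+\big\|_1\le\frac{(1-\rho)\sqrt{\beta(1-\beta)}}{4\bar\rho}. \tag{5}$$

*(c) The support of $\mathbf x$ has volume at most $M=(1-\beta)/(\bar\rho\tau)$, and each $i$ in it satisfies*

$$x_i\le x_i^*(\bar\rho)+\frac{(1-\rho)\tau d_i}{4}\sqrt{\frac{\beta}{1-\beta}\ln\frac{4M}{d_i}}.$$

**Proof** Put $\lambda_i=u_i(\mathbf y)$ on $\operatorname{supp}\mathbf y$ and $\lambda_i=1$ elsewhere. Lemma 1 and (3) give $\mathbf y=\mathbf y^*(\boldsymbol\lambda)$ and $\rho\mathbf e\le\boldsymbol\lambda\le\mathbf e$. Hence $\mathbf x^*(1)\le\mathbf x\le\mathbf x^*(\rho)$. If $\delta=0$, this and Lemma 1 prove everything. Assume $\delta>0$, so that the run is finite.

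*The ordering.* List the unpushed vertices first, and then the others by the time of their last push. If $j\succ i$ and $y_j>0$, then $j$ makes a push of size at least $\delta$ after which $i$ is never pushed. Thus

$$d_iu_i\ \ge\ \rho d_i\,\mathbf 1[y_i>0]+\beta\delta\sum_{j\succ i,\ y_j>0}A_{ij}. \tag{6}$$

This gives (4) on the support. Off the support, (4) holds because $\rho+\beta\delta\le1$.

Summing (6) counts each edge that meets the support once. These edges weigh at least half the volume of the support, so $\mathbf d^T\mathbf u\ge\bar\rho\operatorname{vol}(\operatorname{supp}\mathbf y)$. Lemma 1 now gives the volume bound $M$.

*The excess.* Let $\bar{\mathbf y}=\mathbf y^*(\bar\rho\mathbf e)$, $\mathbf g=(\mathbf y-\bar{\mathbf y})_+$, and $W=\operatorname{supp}\mathbf g\subseteq\operatorname{supp}\mathbf y$. The off-diagonal entries of $\mathbf Q$ are non-positive. For $i\in W$, this fact, (3), and (4) give in turn

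$$(\mathbf Q\mathbf g)_i\le(\mathbf Q(\mathbf y-\bar{\mathbf y}))_i\le d_i(\bar\rho-\lambda_i)\le\frac{\beta\delta}2\Big(\sum_{j\prec i}A_{ij}-\sum_{j\succ i}A_{ij}\Big). \tag{7}$$

Each edge enters the last expression with opposite signs at its two ends. To use this cancellation, take $s\ge0$ and define

$$\phi_i=\sinh(sg_i),\qquad H(s)=\sum_{ij\in E\text{ meeting }W}A_{ij}\,(\cosh sg_i+\cosh sg_j).$$

Then $H(0)\le2M$ and $H'(s)=\sum_id_ig_i\phi_i$. Multiply (7) by $\phi_i$, which is non-negative and vanishes off $W$, and sum over $i$. Using $\mathbf Q=(1-\beta)\mathbf D+\beta\mathbf L$, we obtain

$$(1-\beta)H'(s)\le\beta\sum_{ij\in E}A_{ij}\,|\phi_i-\phi_j|\Big(\frac\delta2-|g_i-g_j|\Big).$$

Only edges meeting $W$ contribute. Convexity of $\cosh$ gives

$$|\phi_i-\phi_j|\le\tfrac s2|g_i-g_j|(\cosh sg_i+\cosh sg_j).$$

Discard the negative terms and use $t(\delta/2-t)\le\delta^2/16$. This yields

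$$H'(s)\le\nu sH(s),\qquad \nu=\frac{\beta\delta^2}{32(1-\beta)}. \tag{8}$$

*The two bounds.* Dividing (8) by $s$ and letting $s\to0$ gives $\sum_id_ig_i^2\le2\nu M$. Since $\operatorname{vol}(W)\le M$, Cauchy–Schwarz gives $\tau\sum_id_ig_i\le\tau M\sqrt{2\nu}$, which is (5).

Integrating (8) gives $\tfrac12d_ie^{sg_i}\le H(s)\le2Me^{\nu s^2/2}$ for $i\in W$. Taking $s=g_i/\nu$ yields $g_i^2\le2\nu\ln(4M/d_i)$, which completes (c). ∎

The bound (5) does not depend on the graph or on $\tau$. At $\rho=0$, the envelope $\mathbf x^*(\rho)$ is unregularized PageRank, while (5) still exhibits an implicit penalty of $\beta\kappa/2$.

**Remark 1** Both ends of the window are sharp as $\beta\to1$. Take $\theta=1$, $\rho<1$, and a single unit edge with $S=V$. For $t\le K$ we have $\|\mathbf x^*(t)\|_1=1-t/K$. When $K=1$ the output is zero, so no $t<1$ gives a lower envelope.

For the other end, fix $0<\eta<\delta\min(\beta,1-\beta)$. Let $N$ be the least integer for which

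$$K=\rho+\frac{\delta+\eta}{(1+\beta)\beta^N}$$

exceeds 1. Then $N\ge1$ and $K\le1/\beta$. The two vertices alternate. The second push has size $(1+\beta)(K-\rho)$, each later push is $\beta$ times the previous one, and the last has size $\delta+\eta$.

The final levels average $\bar\rho+\beta\eta/2$, so $\|\mathbf x\|_1=1-(\bar\rho+\beta\eta/2)/K$. For fixed $t\in((1+\rho)/2,1]$, the excess of $\mathbf x$ over $\mathbf x^*(t)$ is therefore at least $t-(1+\rho)/2-o(1)$. It does not vanish as $\beta\to1$.

### 3.2. Relating fixed-step push to an integer program

The weights in Theorem 1(a) depend on the run. When $\theta\delta=0$, one problem describes all runs. It has the objective of Gleich and Mahoney, with the stopping criterion and the step size added as constraints.

**Theorem 2** *Suppose $\theta\delta=0$. Let $\Lambda=[0,\infty)$ if $\delta=0$, and $\Lambda=\{0,\delta,2\delta,\dots\}$ if $\theta=0$. Every run outputs the unique solution of*

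$$\text{minimize }\ F_{\mathbf e}(\mathbf w)\quad\text{subject to }\ \mathbf u(\mathbf w)\le\mathbf e,\ \ \mathbf w\in\Lambda^n. \tag{9}$$

**Proof** Every output is feasible. Let $\mathbf w$ be any feasible vector. We claim that $\mathbf y\le\mathbf w$ throughout a run. If this holds and $j$ is active, then

$$0<u_j(\mathbf y)-1\le u_j(\mathbf y)-u_j(\mathbf w)\le w_j-y_j.$$

If $\delta=0$, the step is at most $u_j(\mathbf y)-1$. If $\theta=0$, the step is $\delta$, and $w_j-y_j$ is a positive multiple of $\delta$. In both cases the claim persists.

For the output $\mathbf y$ we have

$$F_{\mathbf e}(\mathbf w)-F_{\mathbf e}(\mathbf y)=(\mathbf w-\mathbf y)^T\mathbf D(\mathbf e-\mathbf u(\mathbf y))+\tfrac12(\mathbf w-\mathbf y)^T\mathbf Q(\mathbf w-\mathbf y).$$

The first term is non-negative, and the second is positive unless $\mathbf w=\mathbf y$. ∎

### 3.3. Separating push from local objectives

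Any set of vectors minimizes some function, so an impossibility result must restrict the objective. Our restriction concerns only how the objective reads its argument.

**Definition 1** Fix an instance. The *$R$-view* of $\mathbf w$ at $i$ is the weighted subgraph induced by the vertices within $R$ hops of $i$, rooted at $i$, with each vertex $j$ labeled by $(d_j,b_j,w_j)$. A function $\Phi:\mathbb R^V\to\mathbb R\cup\{\infty\}$ is *$R$-local* if $\Phi(\mathbf w)$ depends only on the multiset of isomorphism types of the $R$-views of $\mathbf w$. It is an *anti-derivative* if it has a minimizer and every minimizer is an output.

Prob. (2) with $\boldsymbol\lambda=t\mathbf e$ and Prob. (9) are 1-local. So are Rayleigh quotients, the conductance of the support, norm constraints, $\ell_0$ penalties, and arbitrary functions of these quantities. We require neither continuity nor computability, and $\Phi$ may be chosen separately for each instance.

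An anti-derivative needs to select just one output. Dependence on the push order is therefore no obstruction in itself. Our counterexample has only one output, so it applies to every order.

**Theorem 3** *Suppose $\theta\delta>0$. For every $R\ge1$ there is a seed-set instance on $18R+21$ vertices that has exactly one output and no $R$-local anti-derivative. Its graph has one cycle, and each vertex has at most five neighbors.*

**Proof** We force a wave of pushes to arrive at a junction twice, from opposite sides. The output records which side came first, but nothing near the junction determines which side that should be.

*The seeds.* A vertex that receives nothing moves from level $u>1$ to $h(u)=\rho+(1-\theta)(u-1)$. We choose $K$ so that such a vertex, started at $K$, stops at a level $\ell$ with $\ell+\beta\delta<1$, after pushing a total of $\sigma=K-\ell\ge4/\beta$.

If $\theta=1$, take $K=\rho+4/\beta$ and $\ell=\rho$. If $\theta<1$, then $h$ is a bijection from $(1,\infty)$ to $(\rho,\infty)$ with $h(u)<u-\delta$. Take $\ell=\rho+(1-\beta)\delta/2$ and $K=h^{-k}(\ell)$ for large $k$.

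Now fix $\varepsilon>0$ so small that

$$17\varepsilon<\delta,\quad \ell+\beta(\delta+3\varepsilon)<1,\quad(1+\varepsilon)\Big(1-\frac\delta\sigma\Big)+16\varepsilon<1,\quad\frac{1+\varepsilon}4+\frac{8\varepsilon}{\beta\delta}<1. \tag{10}$$

Put $a=\delta+\theta\varepsilon$ and $m=2R+2$.

*The graph.* The *core* consists of a vertex $c$ and three paths $p_1\dots p_m$, $\ q_1\dots q_m$, and $o_1\dots o_m$. The edges $cp_1$ and $cq_1$ have weight $2\varepsilon/(\beta a)$. The path edges, the edge $co_1$, and the edge $o_mq_m$ have weight $4\varepsilon/(\beta a)$.

Set $\omega_{p_m}=1+\varepsilon$, $\ \omega_c=1-\varepsilon$, and $\omega_i=1-3\varepsilon$ at all other core vertices. Attach two leaves to each core vertex $i$. The first is a seed, with edge weight $\omega_i/(\beta\sigma)$. The second has the weight that makes $d_i=1$, which is positive by (10). The set $S$ consists of the seed leaves, and there are $3(3m+1)=18R+21$ vertices.

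Call a seed *finished* once it has pushed its total $\sigma$. It has then contributed exactly $\omega_i$ to the level of its core vertex $i$.

*The output.* We claim that every run behaves as follows. Non-seed leaves are never pushed. Each seed makes only the pushes described above. Each core vertex is pushed once, after its seed finishes, in the order

$$p_m,\dots,p_1,\ c,\ o_1,\dots,o_m,\ q_m,\dots,q_1. \tag{11}$$

These core pushes have size $a$, except the last, which has size $a+2\theta\varepsilon\le2a$.

Suppose the run has followed this description so far. Each core vertex has then received at most $16\varepsilon$ from its core neighbors. We check which vertices can be active.

- A leaf whose core vertex is unpushed has received nothing. A leaf whose core vertex has been pushed has level at most $\ell+\beta(\delta+3\varepsilon)<1$.
- A pushed core vertex has level at most $1+17\varepsilon-\delta<1$.
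- A core vertex with an unfinished seed has level at most $(1+\varepsilon)(1-\delta/\sigma)+16\varepsilon<1$.
- An unpushed core vertex that is not next in (11) has no pushed core neighbor, except that $q_1$ may have $c$. Its level is at most $1-\varepsilon$.
- The next vertex in (11), once its seed has finished, has level exactly $1+\varepsilon$, or $1+3\varepsilon$ if it is $q_1$.

So the next push also follows the description. The run cannot stop before (11) is exhausted, because the next vertex or its seed is active. This proves the claim.

The unique output $\mathbf y$ is thus $\sigma$ on the seeds, zero on the other leaves, and $a$ on the core, except that $y_{q_1}=a+2\theta\varepsilon$.

*A second vector with the same views.* Obtain $\mathbf y'\ne\mathbf y$ by exchanging the entries at $p_1$ and $q_1$. Give $c$ depth 0, give $p_k,q_k,o_k$ depth $k$, and give each leaf the depth of its core vertex. Depth changes by at most one along an edge.

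If $i$ has depth at least $R+2$, its view contains neither $p_1$ nor $q_1$. So $\mathbf y$ and $\mathbf y'$ have the same view at $i$.

If $i$ has depth at most $R+1$, its view lies within depth $m-1$. On that part of the graph, let $\mu$ exchange $p_k$ with $q_k$, together with their leaves. The map $\mu$ preserves weights, degrees, and seeds, and carries $\mathbf y$ to $\mathbf y'$. So the view of $\mathbf y$ at $i$ is isomorphic to the view of $\mathbf y'$ at $\mu(i)$.

Since $\mu$ preserves depth, the two multisets of views agree. Any $R$-local function minimized by $\mathbf y$ is therefore also minimized by $\mathbf y'$, which is not an output. ∎

Theorems 2 and 3 classify the whole family.

**Corollary 1** *Fix $\beta$. If $\rho=1$ or $\theta=0$, rule (1) has a 1-local anti-derivative on every instance. Otherwise, some instances on $n$ vertices require radius $\Omega(n)$. In particular, the Gleich–Mahoney rule has anti-derivatives of bounded radius if and only if $\rho=1$, and the lazy rule does not have them.*

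### 3.4. Relating push to exact cover

One might still hope to describe the set of outputs by a non-local objective that is easy to evaluate. For the Gleich–Mahoney rule this also fails, even on unweighted graphs.

We reduce from *exact cover by triples*: given a set $X$ and a family $\mathcal T$ of 3-element subsets, decide whether a subfamily partitions $X$. This is NP-complete even when each element lies in at most three triples (Garey & Johnson, 1979, problem SP2).

**Theorem 4** *Let $\theta=1$, and fix rationals $0<\beta<1$ and $0\le\rho<1$. Put $\Delta=\lfloor18/\delta\rfloor+1$. Given a seed-set instance and a rational vector $\hat{\mathbf y}$, it is NP-hard to distinguish between the following cases:*

*(i) $\hat{\mathbf y}$ is an output;*

*(ii) every output $\mathbf y$ has $\|\mathbf y-\hat{\mathbf y}\|_\infty\ge2\beta/(3\Delta)$.*

*This holds for simple unweighted graphs of maximum degree $\Delta$, with $1/\tau=O(n)$.*

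**Proof** Start with the incidence graph of $X$ and $\mathcal T$. Give each element new neighbors, called *pads*, until its degree is $\Delta$. Give each pad four new neighbors, and join all of these outer vertices by a path, so that the graph is connected. Set $S=X\cup\mathcal T$, $\ \sigma=2/\beta$, and $K=\sigma+\rho$. Then $1/\tau=O(n)$.

With $a=\sigma(1+\beta/\Delta)$, let $\hat{\mathbf y}$ equal $a$ on $X$, $\ \sigma+\beta a$ on $\mathcal T$, and zero elsewhere. Since $\theta=1$, a push at $j\in S$ performs

$$y_j\leftarrow\sigma+\frac\beta{d_j}\sum_{i\sim j}y_i. \tag{12}$$

We first show by induction that only vertices of $S$ are pushed, elements have value at most $2\sigma$, and triples have value at most $3\sigma$. Under these bounds, a pad has level at most $2\beta\sigma/5=4/5$, and an outer vertex has level zero. The last term of (12) is at most $2\sigma$ for a triple. For an element it is at most $9\beta\sigma/\Delta=18/\Delta<\delta<\sigma$. So the bounds persist.

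After its first push, an element has level at most $\rho+18/\Delta<1$. Each element is initially active, so it is pushed exactly once.

*An exact cover gives (i).* Push the triples of the cover, giving each the value $\sigma$. Push every element, giving each the value $a$. All triples are now active, because $\beta a>1$. Push each of them once. No active vertex remains, and the output is $\hat{\mathbf y}$.

*Failure of (ii) gives an exact cover.* Consider a run whose output satisfies $\|\mathbf y-\hat{\mathbf y}\|_\infty<2\beta/(3\Delta)$. By (12), at any time a triple has value

- zero, if it has not been pushed;
- $\sigma$, if its latest push preceded the pushes of all its elements; or
- at least $\sigma+\beta\sigma/3=\sigma+2/3$, otherwise.

Let $\Sigma_i$ be the sum of the values of the triples containing $i\in X$, at the moment $i$ is pushed. Then $\Sigma_i$ is $0$, or $\sigma$, or at least $\sigma+2/3$. Since $y_i-\hat y_i=\beta(\Sigma_i-\sigma)/\Delta$, we must have $\Sigma_i=\sigma$. At that moment, therefore, exactly one triple containing $i$ is non-zero, and its value is $\sigma$.

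Call a triple *early* if it is pushed before all of its elements. We have just found an early triple containing $i$. It is the only one, because every early triple containing $i$ is non-zero when $i$ is pushed. Hence the early triples partition $X$. ∎

**Corollary 2** *Fix parameters as in Theorem 4. Unless P = NP, there is no objective, exactly computable in polynomial time from the instance and a rational vector, whose minimizers are always precisely the outputs. Nor is there any polynomial-time checkable system of optimality conditions that characterizes the outputs.*

**Proof** Such conditions would decide (i) directly. Given such an objective, compute one output $\mathbf y^\circ$. On the instances above, Lemma 1 shows that this takes $O(n)$ pushes, and the numbers involved have polynomial length. Then (i) holds exactly when $\hat{\mathbf y}$ and $\mathbf y^\circ$ have the same objective value. ∎

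## 4. Illustrative examples

Table 1 gives an example that can be checked by hand. The Gleich–Mahoney rule makes six pushes. Its output is close to the new envelope at $\bar\rho$ and well below the envelope at $\rho$.

*Table 1.* A single unit edge with $S=V$, $\beta=3/4$, $\tau=0.08$, and $\rho=1/2$. Here $K=25/16$ and $\bar\rho=11/16$.

| Vector | $y_1$ | $y_2$ | $u_1$ | $u_2$ |
|---|---|---|---|---|
| $\mathbf y^*(\mathbf e)$ | 2.2500 | 2.2500 | 1.0000 | 1.0000 |
| Output for $\theta=0$, solving Prob. (9) | 2.5000 | 2.5000 | 0.9375 | 0.9375 |
| Output for $\theta=1$, vertex 1 first | 3.2415 | 3.4936 | 0.9412 | 0.5000 |
| $\mathbf y^*(\bar\rho\mathbf e)$ | 3.5000 | 3.5000 | 0.6875 | 0.6875 |
| $\mathbf y^*(\rho\mathbf e)$ | 4.2500 | 4.2500 | 0.5000 | 0.5000 |

For parameters typical of local clustering, take $\beta=0.99$ and $\rho=1/2$. By (5), every output on every graph exceeds $\mathbf x^*(0.7475)$ by total mass less than $0.017$. In contrast, on the second instance of Remark 1, the earlier envelope $\mathbf x^*(1/2)$ exceeds $\mathbf x^*(0.7475)$ by mass more than $0.24$.

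## 5. Discussion and Conclusion

For $\rho<1$ and $\beta$ near 1, push acts as an $\ell_1$ penalty of strength between $(1+\rho)\kappa/2$ and $\kappa$, up to a vanishing amount of mass. Its exact output also records the order of events, and this prevents a local or efficiently checkable characterization. Replacing the step by the constant $1-\rho$ restores an exact anti-derivative, with the same stopping criterion and work bound.

Some questions remain. Theorem 3 uses edge weights, as the setting of Gleich and Mahoney permits, and Definition 1 does not allow auxiliary variables. Theorem 4 is proved only for $\theta=1$. Finally, we have shown that the endpoint $\bar\rho$ is asymptotically optimal, but not that the rate $\sqrt{1-\beta}$ in (5) is.
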